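# Finsler Geometry, Heat Diffusion, and One Small Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Finslerian graph neural networks learn a Finsler metric from partially observed heat diffusion, which presupposes that such observations determine the metric. We prove that one experiment suffices: heating an arbitrarily small open set and recording its temperature determines a closed weighted Finsler manifold up to isometry, provided that the metric is reversible or the manifold is a surface. The same holds within the class of fiberwise analytic metrics, which contains the Randers metrics. For a general metric, the experiment determines the manifold, the measure, and the metric on an open cone of directions at every point. Nothing is assumed about curvature or geodesics, and the recovered directions can include ones that no distance to the observed set detects. As a consequence, we obtain a consistency guarantee for learning Finsler metrics on point clouds.

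## 1. Introduction

Many methods in geometric learning watch a signal spread over a point cloud and then look for a geometry that explains it. Such a method can succeed only if different geometries produce different observations. In Riemannian geometry this is a theorem: the heat kernel on any open subset of a closed manifold determines the whole manifold.

Roddenberry and Baraniuk (2026) built graph neural networks on the nonlinear Finsler Laplacian. In their main experiment, a network sees one instance of heat diffusion on a fraction of the nodes and recovers a constant Randers metric on a flat torus. This raises the question of what heat diffusion determines when the metric varies in space and most of the manifold is never observed.

There are reasons to expect that it determines little. A Finsler metric has an independent unknown for each direction at each point, while a solution only feels the direction of its own gradient. Gradients must therefore be steered from afar, without superposition. Distances, which govern diffusion over short times, miss open sets of directions. Linearization at the zero solution is unavailable, since the operator is differentiable there only when the metric is Riemannian.

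We show that the geometry can be recovered all the same. Specifically, we

1. Prove that a single local experiment determines every closed reversible Finsler manifold, every closed Finsler surface, and every closed fiberwise analytic Finsler manifold within its class (Theorem 1)
2. Recover the Riemannian geometry seen by small perturbations of a growing solution, and align these geometries across solutions (Propositions 2 and 3)
3. Steer gradients into the required directions using sources in the observed set (Proposition 4)
4. Deduce that training on this experiment recovers the metric in the large-sample limit (Proposition 5).

**Related Work.** The Riemannian problem is Gel'fand's inverse problem. It was solved by the boundary control method (Belishev and Kurylev, 1992; Tataru, 1995; Katchalov et al., 2001). Helin et al. (2018) treat interior data and recovery from a single source, and Honda and Lu (2026) treat certain singular spaces with Ricci curvature bounds. All of these concern linear equations.

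Finsler inverse problems have been studied using geodesic data. De Hoop et al. (2019) showed that boundary distance functions determine the metric exactly on the closure of the directions that minimize distance to boundary points. They reach the other directions by fiberwise analyticity, a device we borrow. Other results assume a convex foliation or a simple metric (de Hoop et al., 2020, 2026).

Linearizing a nonlinear inverse problem goes back to Isakov (1993), and solution-dependent changes of coordinates appear in Sun and Uhlmann (1997). The closest result for quasilinear equations is that of Lin (2026), who recovers a general flux law near zero gradient from local boundary data. That law must be smooth at zero gradient, which excludes every non-Riemannian Finsler Laplacian. For the $p$-Laplacian, Cârstea and Feizmohammadi (2025) linearize at solutions without critical points, and Pellegrino and Teixeira (2026) prove Runge approximation in Euclidean space. We know of no earlier theorem that recovers an unknown non-Riemannian Finsler manifold from local measurements of its heat flow.

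## 2. Finsler Heat Diffusion

A *weighted Finsler manifold* $(\mathcal M,F,\mu)$ is a closed, connected, smooth manifold of dimension at least two, with a smooth, strongly convex Finsler metric $F$ and a probability measure $\mu$ of smooth positive density. Writing $F^*$ for the dual norm and $\operatorname{div}$ for the divergence with respect to $\mu$, the Finsler Laplacian is

$$\Delta u=\operatorname{div}J(du),\qquad J(\xi)=\nabla_\xi\tfrac12[F^*(\xi)]^2. \tag{1}$$

Given a source $H$, let $u^H$ solve the heat equation (Ohta and Sturm, 2009)

$$\partial_tu=\Delta u+H,\qquad u(0)=0. \tag{2}$$

The metric is *reversible* if $F(-y)=F(y)$ for all tangent vectors $y$. It is *fiberwise analytic* if it is real analytic on each $T_x\mathcal M\setminus\{0\}$. Background is collected in Appendix A.

### 2.1. A Single Local Experiment

Let $U$ be a nonempty open set, the *window*, and fix a coordinate ball $B$ with compact closure in $U$. Choose functions $H_j\in C_c^\infty(B\times(0,T_j))$ with $|H_j|\le1$ that are dense among all sources on $B\times(0,\infty)$ bounded by one, for $L^2$ convergence on bounded time intervals. We play them in order, separated by growing pauses:

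$$H_*(x,t)=\sum_{j\ge1}H_j(x,t-t_j),\qquad t_1=0,\quad t_{j+1}=t_j+T_j+j.$$

The source $H_*$ is smooth and bounded, and it does not depend on the geometry.

**Theorem 1.** *Let $(\mathcal M_i,F_i,\mu_i)$, $i=1,2$, be weighted Finsler manifolds that both contain $U$ as an open submanifold. Suppose that*

$$u_1^{H_*}=u_2^{H_*}\quad\text{on }U\times(0,\infty).$$

*Then there is a diffeomorphism $\Psi:\mathcal M_1\to\mathcal M_2$ such that $\Psi|_U=\mathrm{id}$, $\Psi_*\mu_1=\mu_2$, and $\Psi^*F_2=F_1$ on a nonempty open cone in every tangent space. Moreover, $\Psi^*F_2=F_1$ everywhere in each of the following cases:*

*(a) $F_1$ is reversible;*

*(b) the manifolds are surfaces;*

*(c) $F_1$ and $F_2$ are fiberwise analytic.*

The proof is completed in Appendix E. Neither the metric nor the measure is assumed known on $U$, and in case (a) the metric $F_2$ is not assumed reversible.

**Example 1.** Take the flat torus $\mathbb R^3/\mathbb Z^3$, a small ball $U$ about the origin, and the point $x_0=e_1/4$. Shortest paths to or from $U$ pass near $x_0$ only in directions close to $\pm e_1$. Increase the norm slightly, and symmetrically, on vectors based near $x_0$ with directions near $\pm e_2$. No distance to or from a point of $U$ changes. The new metric is not Riemannian, however, so by Theorem 1 the temperature in $U$ does change.

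## 3. Freezing the Finsler Laplacian

For $\lambda>0$ and a source $h$ on $B$, define the *profile* $v=v_{\lambda,h}$ by

$$\lambda v-\Delta v=h. \tag{3}$$

Since $J$ is positively homogeneous, $e^{\lambda t}v$ solves the heat equation with source $e^{\lambda t}h$. Its gradient never turns, so small perturbations of it obey a linear equation with coefficients independent of time. With $A(\xi)=\nabla_\xi J(\xi)$ for $\xi\ne0$, put

$$\Omega=\{dv\neq0\},\qquad g=A(dv)^{-1},\qquad Lw=\operatorname{div}\big(A(dv)\,dw\big). \tag{4}$$

The *frozen metric* $g$ is a smooth Riemannian metric on $\Omega$, but it is generally discontinuous at critical points of $v$. By Euler's identity,

$$V:=J(dv)=\operatorname{grad}_gv,\qquad |dv|_g=F^*(dv),\qquad Lv=\Delta v.$$

### 3.1. Recovering and Aligning the Frozen Metrics

Assume the hypothesis of Theorem 1, and let a subscript $i$ indicate the manifold. Identify $B$ with the unit ball. Let $\chi_0=\exp(-1/(1-|x|^2))$, and let $\mathcal H$ be the space of polynomial multiples of $\chi_0$, extended by zero. Call $(\lambda,h)\in(0,\infty)\times\mathcal H$ *admissible* if $v_1$ and $v_2$ vanish only on null sets. In that case $\Omega_i$ has full measure (Lemma 6), so $L_i$ is a self-adjoint operator with form domain $H^1$.

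**Proposition 2.** *For each admissible pair there is a measure-preserving homeomorphism $\Psi_{\lambda,h}:\mathcal M_1\to\mathcal M_2$ that is the identity on $B$, intertwines $L_1$ and $L_2$, and restricts to a smooth isometry of $(\Omega_1,g_1)$ onto $(\Omega_2,g_2)$. It is Lipschitz with a constant independent of $(\lambda,h)$, and*

$$v_2\circ\Psi_{\lambda,h}=v_1,\qquad F_2^*(dv_2)\circ\Psi_{\lambda,h}=F_1^*(dv_1). \tag{5}$$

Appendix B contains the proof. Each profile thus reveals the metric in one direction per point, but in its own coordinates. The next result removes this ambiguity.

**Proposition 3.** *There are measure-preserving homeomorphisms $\Psi_\pm:\mathcal M_1\to\mathcal M_2$ such that $\Psi_{\lambda,h}=\Psi_\pm$ on $\{\pm v_1>0\}$ for every admissible pair.*

The proof, in Appendix C, locates a point by following its gradient line to the window. The first variation of this line is determined by the frozen metric, so $\Psi_{\lambda,h}$ cannot move to first order. An energy estimate then rules out motion concentrated on the critical sets.

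### 3.2. Steering the Gradient

On a single manifold, define the set of *visible covectors*

$$\mathcal V=\overline{\{c\,dv_{\lambda,h}(z):\ c,\lambda>0,\ h\in C_c^\infty(B),\ v_{\lambda,h}(z)>0\}}\subset T^*\mathcal M.$$

**Proposition 4.** *(i) The set $\mathcal V$ contains a nonempty open cone in every cotangent space. (ii) If $F$ is reversible, then $\mathcal V\cup(-\mathcal V)=T^*\mathcal M$. (iii) If $\mathcal M$ is a surface, then $\mathcal V=T^*\mathcal M$.*

Appendix D contains the proof. For large $\lambda$, a hot source produces gradients that point along shortest paths. When a hot source competes with a cold one, the gradient turns through further directions along the front where they meet.

## 4. Consequences for Finslerian Graph Neural Networks

Let $x_1,\dots,x_n$ be point clouds on $\mathcal M$ whose empirical measures converge weakly to $\mu$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. Let $G_n$ be a linear estimator of the differential, with adjoint $G_n^*$. The Finsler graph Laplacian of Roddenberry and Baraniuk (2026) has the form $G_n^*J(G_nf)$, with $G_n$ given by local regression. We assume that the estimator is *consistent*, meaning that

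$$\|G_n\varphi-d\varphi\|_n\to0,\qquad\|G_n^*X+\operatorname{div}X\|_n\to0$$

for all smooth functions $\varphi$ and vector fields $X$. This is a linear condition that does not involve $F$.

Let $u$ be the response of the true metric $F_0$ to $H_*$. For a candidate metric $F$, run the network and score it on the nodes in the window:

$$\dot f=-G_n^*J(G_nf)+H_*,\quad f(0)=0,\qquad \mathcal R_n(F)=\int_0^\infty e^{-t}\|\mathbf 1_U(f-u)\|_n^2\,dt.$$

Let $\mathcal C\ni F_0$ be a family of smooth, strongly convex Finsler metrics, compact for $C^2$ convergence of $F^*$ on compact sets away from the zero section.

**Proposition 5.** *Suppose that $F_0$ is reversible, or that $\mathcal M$ is a surface, or that all members of $\mathcal C$ are fiberwise analytic. If $F_n$ minimizes $\mathcal R_n$ over $\mathcal C$, then every limit point of $(F_n)$ is isometric to $F_0$ by a $\mu$-preserving diffeomorphism that fixes $U$ pointwise.*

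The proof is in Appendix E. The diffeomorphism cannot be removed, since it leaves the observations unchanged.

## 5. Conclusion

Heat diffusion observed through a small window determines Finsler geometry far from that window, including directions that shortest paths never take. This justifies reading the metric learned by a Finslerian network as the geometry underlying the data.

One case remains open. For irreversible metrics in dimension three or more that are not fiberwise analytic, we recover the manifold, the measure, and the dual norm on $\mathcal V$, but we do not know whether $\mathcal V=T^*\mathcal M$. Our experiment also runs for infinite time, our metrics are smoother than those given by ReLU activations, and Proposition 5 gives no rate.

## References

- G. Alessandrini. Strong unique continuation for general elliptic equations in 2D. *J. Math. Anal. Appl.* 386, 2012.
- D. G. Aronson. Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.* 73, 1967.
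- N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.* 36, 1957.
- D. Bao, S.-S. Chern, and Z. Shen. *An Introduction to Riemann–Finsler Geometry*. Springer, 2000.
- M. Belishev and Y. Kurylev. To the reconstruction of a Riemannian manifold via its spectral data (BC-method). *Comm. PDE* 17, 1992.
- P. Bérard, G. Besson, and S. Gallot. Embedding Riemannian manifolds by their heat kernel. *Geom. Funct. Anal.* 4, 1994.
- H. Brezis. *Opérateurs maximaux monotones*. North-Holland, 1973.
- C. Cârstea and A. Feizmohammadi. Two uniqueness results in the inverse boundary value problem for the weighted $p$-Laplace equation. 2025.
- M. de Hoop, J. Ilmavirta, M. Lassas, and T. Saksala. Determination of a compact Finsler manifold from its boundary distance map and an inverse problem in elasticity. arXiv:1901.03902, 2019.
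- M. de Hoop, J. Ilmavirta, M. Lassas, and T. Saksala. A foliated and reversible Finsler manifold is determined by its broken scattering relation. arXiv:2003.12657, 2020.
- M. de Hoop, J. Ilmavirta, A. Kykkänen, and T. Saksala. Stable recovery of a simple irreversible Finsler geometry from travel time data. arXiv:2606.25138, 2026.
- C. Fabre, J.-P. Puel, and E. Zuazua. Approximate controllability of the semilinear heat equation. *Proc. Roy. Soc. Edinburgh A* 125, 1995.
- D. Gilbarg and N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- T. Helin, M. Lassas, L. Oksanen, and T. Saksala. Correlation based passive imaging with a white noise source. *J. Math. Pures Appl.* 116, 2018.
- S. Honda and J. Lu. Gel'fand's inverse problem under Ricci curvature bounds. arXiv:2602.14527, 2026.
- V. Isakov. On uniqueness in inverse problems for semilinear parabolic equations. *Arch. Ration. Mech. Anal.* 124, 1993.
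- A. Katchalov, Y. Kurylev, and M. Lassas. *Inverse Boundary Spectral Problems*. Chapman & Hall/CRC, 2001.
- Y.-H. Lin. The anisotropic Calderón problem for quasilinear elliptic equations with local data. arXiv:2612.50962, 2026.
- S. Ohta and K.-T. Sturm. Heat flow on Finsler manifolds. *Comm. Pure Appl. Math.* 62, 2009.
- S. Ohta and K. Suzuki. Integral Varadhan formula for nonlinear heat flow. Preprint, 2023.
- D. Pellegrino and E. Teixeira. Runge approximation for the $p$-Laplace equation. arXiv:2612.35857, 2026.
- T. M. Roddenberry and R. G. Baraniuk. Finsler geometry, graph neural networks, and you. arXiv:2606.17185, 2026.
- S. Spagnolo. Sulla convergenza di soluzioni di equazioni paraboliche ed ellittiche. *Ann. Scuola Norm. Sup. Pisa* 22, 1968.
- Z. Sun and G. Uhlmann. Inverse problems in quasilinear anisotropic media. *Amer. J. Math.* 119, 1997.
- D. Tataru. Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem. *Comm. PDE* 20, 1995.
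- P. Tolksdorf. Regularity for a more general class of quasilinear elliptic equations. *J. Differential Equations* 51, 1984.
- S. R. S. Varadhan. On the behavior of the fundamental solution of the heat equation with variable coefficients. *Comm. Pure Appl. Math.* 20, 1967.

## Appendix A. Finsler Geometry and Basic Estimates

Lengths $|\cdot|$ refer to an auxiliary Riemannian metric, and $\|\cdot\|$ is the norm of $L^2(\mu)$. Functions on subsets are extended by zero.

### A.1. Standard Facts

The tensor $A(\xi)$ is symmetric and homogeneous of degree zero, and it satisfies

$$c|\eta|^2\le A(\xi)(\eta,\eta)\le C|\eta|^2. \tag{6}$$

We have $J(\xi)-J(\xi')=\bar A(\xi-\xi')$, where the average $\bar A$ of $A$ along the segment also satisfies (6). Hence (2) and (3) have unique weak solutions (Brezis, 1973), and differences of solutions satisfy linear equations with bounded measurable coefficients. We use the following facts.

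**(S1) Stability.** If $u,u'$ solve the heat equation with sources $H$ and $H'+\operatorname{div}Y$, testing with $u-u'$ gives

$$\|u(t)-u'(t)\|\le\|u(0)-u'(0)\|+\int_0^t\|H-H'\|+C\|Y\|_{L^2(\mathcal M\times(0,t))}.$$

Likewise, $\|v_{\lambda,h}-v_{\lambda,h'}\|_{H^1}\le C_\lambda\|h-h'\|_{H^{-1}}$.

**(S2) Comparison.** Weak sub- and supersolutions of (3) obey the comparison principle on every domain. If $h\le h'$ are bounded and $h\ne h'$, then $v_{\lambda,h}<v_{\lambda,h'}$ everywhere (Gilbarg and Trudinger, 2001, Chapter 8).

**(S3) Regularity.** For smooth $h$, the profile lies in $C^{1,\alpha}\cap H^2$, with bounds locally uniform in $(\lambda,h)$ (Tolksdorf, 1984). It is smooth on $\Omega$ by Schauder theory. In particular, $V$ is continuous and belongs to $H^1$.

**(S4) Linearization.** If $dv\neq0$ almost everywhere and $\eta\in L^2$, dominated convergence gives

$$J(dv+\epsilon\eta)=J(dv)+\epsilon A(dv)\eta+o(\epsilon)\quad\text{in }L^2.$$

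The same holds on $\mathcal M\times(0,T)$, with $e^{\lambda t}v$ in place of $v$.

**(S5) Distances.** Let $\rho(x,p)$ be the distance from $x$ to $p$. The cut locus of $x$, in which we include $x$, is closed and nowhere dense. For $p$ outside it, $\rho$ is smooth near $(x,p)$, and $\alpha_p:=-d_x\rho(x,p)$ is a unit covector. The vector $J(\alpha_p)$ is the initial velocity of the shortest path to $p$, and $\exp_x$ is a local diffeomorphism at $\rho(x,p)J(\alpha_p)$ (Bao et al., 2000). Thus, as $p$ ranges over an open set, $\alpha_p$ ranges over an open subset of the unit sphere.

### A.2. Critical Sets

**Lemma 6.** *If $(\lambda,h)$ is admissible, then $\Omega_i$ has full measure. Every nonzero $h\in\mathcal H$ of constant sign gives an admissible pair. For every $h\in\mathcal H$, the pair $(\lambda,h+s\chi_0)$ is admissible for all but countably many $s\in\mathbb R$.*

*Proof.* The derivative of an $H^1$ function vanishes almost everywhere on each of its level sets. Applying this to $V$ shows that $\lambda v=h$ almost everywhere on $Z=\{dv=0\}$. By admissibility, $Z\setminus B$ is null. Applying it to $\lambda v-h$ shows that $dh=0$ almost everywhere on $Z$. Since $h$ is analytic and nonconstant in $B$, the set $Z\cap B$ is also null.

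The other claims follow from (S2). For the last one, the profiles increase strictly with $s$, so their zero sets are pairwise disjoint. ∎

In particular, for fixed $\lambda$ the admissible sources are dense in $L^2(B)$.

**Lemma 7.** *For any $\lambda>0$ and $h\in\mathcal H$, the points whose $V$-orbit in $\Omega$ meets $B$ are dense in $\Omega$. Hence every component of $\Omega$ meets $B$.*

*Proof.* Suppose a nonempty open set $O\subset\Omega$ contains no such point. After shrinking it, $v$ has a strict sign on $O$. We treat $v>0$; otherwise replace $V$ by $-V$.

Let $G$ be the union of the forward orbits starting in $O$. It is open and disjoint from $B$. Since $v$ increases along orbits, $\operatorname{div}V=\lambda v>0$ on $G$.

Put $\zeta_\delta=\zeta(|V|/\delta)$, where $0\le\zeta\le1$ is smooth, vanishes on $[0,1]$, and equals one on $[2,\infty)$. The forward flow of the smooth field $\zeta_\delta V$ maps $G$ into itself. Differentiating the measure of the image gives

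$$0\ge\int_G\operatorname{div}(\zeta_\delta V)\,d\mu\ge\lambda\int_G\zeta_\delta v\,d\mu-C\int_{\{0<|V|\le2\delta\}}|\nabla V|\,d\mu.$$

As $\delta\to0$, the right side tends to $\lambda\int_Gv\,d\mu>0$, a contradiction. ∎

## Appendix B. Recovery of the Frozen Metrics

Throughout Appendices B and C we assume the hypothesis of Theorem 1.

### B.1. From One Experiment to Linear Data

**Lemma 8.** *We have $\mu_1=\mu_2$ on $B$, and $v_1=v_2$ on $U$ for all $\lambda>0$ and bounded $h$ on $B$. If $(\lambda,h)$ is admissible, then $e^{tL_1}k=e^{tL_2}k$ on $U$ for all $k\in L^2(B)$ and $t\ge0$.*

*Proof.* Write $u_i=u_i^{H_*}$, and let $m_i(t)$ be its mean. The Poincaré inequality gives

$$\tfrac{d}{dt}\|u_i-m_i\|\le-c\|u_i-m_i\|+\|H_*\|.$$

Since $H_*$ is bounded and the pauses grow, $\|u_i(t_j)-m_i(t_j)\|\to0$. As $u_1=u_2$ on $U$, also $m_1(t_j)-m_2(t_j)\to0$. Adding a constant preserves solutions, so (S1) gives, for each fixed $t$,

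$$\|u_i(t_j+t)-m_i(t_j)-u_i^{H_j}(t)\|\to0.$$

Passing to a subsequence with $H_j\to H$, we obtain $u_1^H=u_2^H$ on $U$ for every source on $B$ with $|H|\le1$. By homogeneity and causality, this extends to sources that are bounded on bounded time intervals. For compactly supported $H$, the solution $u_i^H(t)$ tends to the constant $\iint H\,d\mu_i\,dt$. Hence $\mu_1=\mu_2$ on $B$.

Now let $k$ be bounded on $B$, and let $u_i^\epsilon$ solve the heat equation with initial value $v_i$ and source $e^{\lambda t}h+\epsilon k$. Suppose we start instead from zero at time $-T$, with source $e^{\lambda t}h$ on $(-T,0)$. By (S1), this changes the solution by at most $e^{-\lambda T}\|v_i\|$. Letting $T\to\infty$ gives $u_1^\epsilon=u_2^\epsilon$ on $U$, and in particular $v_1=v_2$ there.

For an admissible pair, (S1), (S4) and Lemma 6 give

$$u_i^\epsilon(t)=e^{\lambda t}v_i+\epsilon\int_0^te^{sL_i}k\,ds+o(\epsilon).$$

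Differentiate in $\epsilon$ and $t$, and extend to all $k\in L^2(B)$ by density. ∎

### B.2. An Intertwining Operator

Fix an admissible pair. The functions $e^{tL_i}k$, with $t\geq0$ and $k\in L^2(B)$, span a dense subspace of $L^2(\mu_i)$. Otherwise, since $L_i$ has compact resolvent, their orthogonal complement would contain an eigenfunction that vanishes on $B$. A solution of a second-order elliptic equation with smooth coefficients that vanishes on an open set vanishes on the whole connected domain (Aronszajn, 1957). By Lemma 7 the eigenfunction would vanish on $\Omega_i$, hence almost everywhere.

By Lemma 8, the numbers $\langle e^{tL_i}k,e^{sL_i}k'\rangle=\langle e^{(t+s)L_i}k,k'\rangle$ do not depend on $i$. Therefore $We^{tL_1}k=e^{tL_2}k$ defines a unitary map $W:L^2(\mu_1)\to L^2(\mu_2)$. It intertwines $L_1$ and $L_2$ and fixes every element of $L^2(B)$. In particular, $Wf=f$ on $B$ for every $f$. Since $\ker L_i$ consists of the constants and $v_i=(\lambda-L_i)^{-1}h$, we have

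$$W1=1,\qquad Wv_1=v_2.$$

### B.3. Continuation Through the Regular Set

A *match* is a diffeomorphism $\Theta:O_1\to O_2$ between open sets $O_i\subset\Omega_i$ such that $W(f\circ\Theta)=f$ for all $f\in C_c(O_2)$. A match preserves measure because $W$ is unitary. It is an isometry of the frozen metrics because it intertwines the principal symbols of $L_1$ and $L_2$. Taking adjoints gives $(Wf)\circ\Theta=f$ on $O_1$ for every $f\in L^2(\mu_1)$. In particular,

$$v_2\circ\Theta=v_1,\qquad F_2^*(dv_2)\circ\Theta=F_1^*(dv_1). \tag{7}$$

We now use the boundary control method locally. Identity (7) keeps the continuation from running into a critical set on only one of the two manifolds.

**Lemma 9.** *Every point of $\Omega_1$ lies in the domain of a match, and every point of $\Omega_2$ lies in the range of one.*

*Proof.* By symmetry it suffices to treat $\Omega_1$. The matched points form an open set, which contains $B\cap\Omega_1$. By Lemma 7, we need only show that this set is closed in $\Omega_1$.

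Let matched points $x_j$ converge to $x\in\Omega_1$. Along a subsequence their images $y_j$ converge to a point $y$, and (7) shows that $y\in\Omega_2$. Choose $r$ so that the frozen balls of radius $5r$ about $x$ and $y$ are strongly convex and relatively compact in $\Omega_1$ and $\Omega_2$. Fix a pair $(x',y')=(x_j,y_j)$ within distance less than $r$ of $(x,y)$, with its match $\Theta$. Write $r_i$ for the $g_i$-distance and $D_i(z,t)$ for its balls.

For $z$ near $x'$ or $y'$ respectively, and $0<\epsilon<t\le3r$, we claim that

$$L^2(D_i(z,t))=\overline{\operatorname{span}}\big\{\cos(s\sqrt{-L_i})\,k:\ k\in L^2(D_i(z,\epsilon)),\ |s|<t-\epsilon\big\}. \tag{8}$$

The inclusion $\supset$ is finite propagation speed in the smooth region. If $f$ is orthogonal to the right side, then the wave $\cos(s\sqrt{-L_i})f$ vanishes on $D_i(z,\epsilon)$ for $|s|<t-\epsilon$. Tataru's theorem states that such a wave vanishes on the double cone $\{\operatorname{dist}(\cdot,D_i(z,\epsilon))+|s|<t-\epsilon\}$, provided the coefficients there are smooth and independent of time (Tataru, 1995; Katchalov et al., 2001). It applies after mollifying in $s$, and gives $f=0$ on $D_i(z,t)$. This proves (8).

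Since $W$ intertwines the wave propagators, (8) shows that $W$ maps $L^2(D_1(z,t))$ onto $L^2(D_2(\Theta z,t))$ for $z$ near $x'$ and $t\le3r$.

Consider the pairs $(a_1,a_2)$ of bounded functions such that $W(a_1f)=a_2Wf$ for all $f$. They form a uniformly closed algebra, which contains the pairs of indicators of these balls. Put $O_1=D_1(x',r)$ and $O_2=D_2(y',r)$. Integrating in $t$, we see that the algebra contains

$$\big(\mathbf 1_{O_1}\,r_1(z,\cdot)^2,\ \mathbf 1_{O_2}\,r_2(\Theta z,\cdot)^2\big).$$

Differentiating in $z$ at $x'$ shows that it contains the pairs of normal coordinate functions that correspond under

$$\widetilde\Theta=\exp_{y'}\circ\, d\Theta_{x'}\circ\exp_{x'}^{-1}:O_1\to O_2.$$

By the Weierstrass theorem, it contains $(f\circ\widetilde\Theta,f)$ for all $f\in C_c(O_2)$. Since $W1=1$, the map $\widetilde\Theta$ is a match, and its domain contains $x$. ∎

### B.4. Proof of Proposition 2

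Let $(\phi_k)$ be an orthonormal eigenbasis of $L_1$. In the spirit of Bérard et al. (1994), define

$$\iota_1(x)=(\phi_k(x))_k,\qquad\iota_2(y)=(W\phi_k(y))_k.$$

For bounded measurable uniformly elliptic coefficients, $e^{tL_i}$ maps $L^2$ boundedly into the continuous functions, and $e^{tL_i}f\to f$ uniformly as $t\to0$ for continuous $f$. These facts follow from the De Giorgi–Nash theorem and Gaussian bounds (Aronson, 1967). The eigenfunctions are therefore continuous and separate points, so each $\iota_i$ is a topological embedding into $\mathbb R^{\mathbb N}$.

Every match satisfies $\iota_2\circ\Theta=\iota_1$. By Lemma 9, $\iota_1(\Omega_1)=\iota_2(\Omega_2)$. Taking closures shows that $\Psi_{\lambda,h}=\iota_2^{-1}\circ\iota_1$ is a homeomorphism extending every match. As the $\Omega_i$ have full measure, it preserves measure, and $W^{-1}f=f\circ\Psi_{\lambda,h}$. This gives every claim except the Lipschitz bound.

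For smooth $f$ on $\mathcal M_2$, the function $f\circ\Psi_{\lambda,h}$ lies in $H^1$, because $W$ preserves form domains. By the isometry property and (6), its gradient is bounded almost everywhere by $C\sup|df|$, with $C$ independent of $(\lambda,h)$. Apply this to the coordinates of an embedding $\mathcal M_2\subset\mathbb R^N$. ∎

## Appendix C. Alignment of the Frozen Metrics

Let $(\lambda_s,h_s)$, $s\in[0,1]$, be a line segment in $(0,\infty)\times\mathcal H$. Assume that it is admissible on a set $S\ni0,1$ with countable complement. Write $v_i^s,V_i^s,\Omega_i^s,\Psi_s$ for the associated objects, and regard $\Psi_s$ as a map into $\mathbb R^N$.

We use the following principle twice. If $I$ is an interval, a Lipschitz map from $S\cap I$ to a normed space with zero derivative at every point is constant. Indeed, its distance from one of its values extends to a Lipschitz function on $I$ with zero derivative almost everywhere.

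### C.1. First Variation

By (S1) and (S3), the map $s\mapsto v_i^s$ is Lipschitz into $H^1$ and continuous into $C^1$. Let $K\subset\Omega_i^{s_0}$ be compact. For $s,s'$ near $s_0$, the segment from $dv_i^s$ to $dv_i^{s'}$ stays away from zero near $K$. There, $v_i^{s'}-v_i^s$ solves a linear equation with uniformly smooth coefficients. Hence the profiles and frozen metrics are Lipschitz in $s$ near $s_0$, in every $C^k(K)$ norm.

At $s\in S$, facts (S1) and (S4) show that $v_i^s$ is differentiable in $H^1$, with derivative

$$\dot v_i=(\lambda_s-L_i)^{-1}(\dot h-\dot\lambda v_i^s).$$

By the local bounds, the difference quotients also converge in $C^1_{\rm loc}(\Omega_i^s)$. Proposition 2 gives $\dot v_2\circ\Psi_s=\dot v_1$. Since

$$V_i^s=\operatorname{grad}_{g_i}v_i^s,\qquad\partial_sV_i^s=A_i(dv_i^s)\,d\dot v_i=\operatorname{grad}_{g_i}\dot v_i,$$

both fields correspond under the isometry $\Psi_s$. Therefore

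$$(\Psi_s)_*V_1^{s'}-V_2^{s'}=o(|s'-s|)\quad\text{locally uniformly on }\Omega_2^s. \tag{9}$$

### C.2. Away from Critical Points

**Lemma 10.** *If $s_0\in[0,1]$ and $x\in\Omega_1^{s_0}$, then $\Psi_s(x)$ is the same for all $s\in S$ near $s_0$.*

*Proof.* By Lemma 7, a smooth path $\gamma$ in $\Omega_1^{s_0}$ joins a point of $B$ to $x$. For $s$ in a small interval $I$ about $s_0$, we have $F_1^*(dv_1^s)\ge\delta>0$ on a fixed neighborhood of $\gamma$. By (5), after shrinking $I$, each $\Psi_s$ with $s\in S\cap I$ maps this neighborhood into the compact set $\{F_2^*(dv_2^{s_0})\ge\delta/2\}$.

Isometries preserve the Levi-Civita connection. So $(y,P)=(\Psi_s\circ\gamma,\,d\Psi_s|_\gamma)$ solves the ordinary differential equation stating that $\dot y=P\dot\gamma$ and that $P$ is parallel. Its initial value $(\gamma(0),\mathrm{id})$ is independent of $s$, its solutions stay in a compact set, and its coefficients are Lipschitz in $s$. Apply Grönwall's inequality and vary the endpoint of $\gamma$. We find that $s\mapsto\Psi_s$ is Lipschitz from $S\cap I$ into $C^1(O)$, for a small ball $O$ about $x$.

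Fix $s\in S\cap I$, and let $z\in O$ be a point whose $V_1^s$-orbit lies in $B$ at some time $t$. For $s'\in S$ near $s$, the $V_1^{s'}$-orbit of $z$ stays in $\Omega_1^s$ and reaches a point $z'\in B$ at time $t$. Both $\Psi_s$ and $\Psi_{s'}$ fix $z'$. Hence flowing from $z'$ for time $-t$ along $V_2^{s'}$ yields $\Psi_{s'}(z)$, while flowing along $(\Psi_s)_*V_1^{s'}$ yields $\Psi_s(z)$. By (9),

$$\Psi_{s'}(z)-\Psi_s(z)=o(|s'-s|).$$

Such points $z$ are dense in $O$ by Lemma 7, and the difference quotients are equicontinuous on $O$. The same estimate therefore holds at $x$. Thus $s\mapsto\Psi_s(x)$ is Lipschitz with zero derivative on $S\cap I$, and so it is constant. ∎

### C.3. Across Critical Points

**Lemma 11.** *We have $\Psi_0=\Psi_1$ on the open set where $v_1^s>0$ for all $s\in[0,1]$, and on the open set where $v_1^s<0$ for all $s\in[0,1]$.*

*Proof.* We treat the first set, since the second differs only by a sign, and we drop the subscript $1$ on the profiles. Let $\zeta\ge0$ be smooth with compact support in this set. For $s,s'\in S$, put

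$$\eta=|\Psi_{s'}-\Psi_s|,\qquad m=\max_{\sigma\text{ between }s,s'}|dv^\sigma-dv^s|.$$

The function $\eta$ vanishes on $B$ and is Lipschitz with a uniform constant. By Lemma 10, it also vanishes on the open set $\{|dv^s|>m\}$, whose points are noncritical for every intermediate $\sigma$.

Next, $\|m\|\le C|s'-s|$. Indeed, the sums $\sum_j|dv^{\sigma_{j+1}}-dv^{\sigma_j}|$ over dyadic partitions of the interval satisfy this bound, and they increase to a limit that dominates $m$.

Test (3) with $\zeta\eta$. Since $h_s\eta=0$, we obtain

$$\lambda_s\int\zeta\eta\,v^s\,d\mu=-\int d(\zeta\eta)(V^s)\,d\mu\le C\int_{\{|dv^s|\le m\}}m\,d\mu\le C|s'-s|\,\mu\big(\{|dv^s|\le m\}\big)^{1/2}.$$

On the support of $\zeta$, the factor $\lambda_sv^s$ has a positive lower bound independent of $s$. Thus $s\mapsto\Psi_s$ is Lipschitz into $L^1(\zeta\mu)$. As $s'\to s$, the function $m$ tends to zero uniformly, so the last factor tends to zero by Lemma 6. The map therefore has zero derivative on $S$, and so it is constant. ∎

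### C.4. Proof of Proposition 3

The pairs $(\lambda,h)$ with $h\in\mathcal H$ nonnegative and nonzero form a convex set. They are all admissible and have positive profiles. By Lemma 11, they all give the same map, which we call $\Psi_+$.

For an arbitrary admissible pair, choose $K>0$ with $h+K\chi_0>0$ on $B$, and consider the segment $(\lambda,h+sK\chi_0)$. It is admissible outside a countable set by Lemma 6, and its profiles increase with $s$. Lemma 11 gives $\Psi_{\lambda,h}=\Psi_+$ on $\{v_1>0\}$. Nonpositive sources define $\Psi_-$ in the same way. ∎

## Appendix D. Visible Directions

We now work on a single weighted Finsler manifold.

### D.1. Competing Sources

Let $p,q\in B$ and $b\in\mathbb R\cup\{+\infty\}$. If $b$ is finite, assume that $F$ is reversible. Put $\phi=\rho(\cdot,p)$ and $\psi=\rho(\cdot,q)+b$. Let $\chi_p,\chi_q\in C_c^\infty(B)$ take values in $[0,1]$ and equal one near $p$ and $q$, respectively. Let $v$ be the profile with

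$$\lambda=\tau^2,\qquad h=\chi_p-e^{-\tau b}\chi_q.$$

For $b=\infty$, the following is an estimate of the type of Varadhan (1967); see also Ohta and Suzuki (2023).

**Lemma 12.** *Let $\epsilon>0$. If the supports of $\chi_p,\chi_q$ are small enough, then for all large $\tau$,*

$$v\le e^{-\tau(\phi-\epsilon)}\ \text{ on }\mathcal M,\qquad v\ge e^{-\tau(\phi+\epsilon)}\ \text{ on }\{\phi\le\psi-\epsilon\},\qquad v<0\ \text{ on }\{\psi\le\phi-\epsilon\}.$$

*Proof.* **Upper bound.** Mollifying $\phi$ and scaling it slightly gives a smooth $\tilde\phi$ with $|\tilde\phi-\phi|\le\epsilon/16$ and $F^*(-d\tilde\phi)\le\theta_0<1$. For $w=e^{-\tau(\tilde\phi-\epsilon/8)}$ and large $\tau$, homogeneity gives

$$\Delta w=w\big(\tau^2F^*(-d\tilde\phi)^2+\tau\operatorname{div}J(-d\tilde\phi)\big)\le(\tau^2-1)w. \tag{10}$$

If $\chi_p$ is supported in $\{\phi\le\epsilon/16\}$, then $\chi_p\le w$, so $w$ is a supersolution. Arguing in the same way at $q$ and using reversibility, we obtain

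$$-e^{-\tau(\psi-\epsilon/4)}\le v\le e^{-\tau(\phi-\epsilon/4)},\qquad h\ge\chi_p-e^{-\tau(\psi-\epsilon/4)}. \tag{11}$$

**Lower bound.** Let $K=\{\phi\le\psi-\epsilon\}$, which we may assume nonempty. By the triangle inequality, $K$ contains every shortest path from one of its points to $p$. Let $\omega(y)$ be the infimum of those $a$ such that $v\ge e^{-\tau a}$ on some fixed neighborhood of $y$ for all large $\tau$. By compactness, it suffices to prove that $\omega\le\phi$ on $K$.

Fix $R<\epsilon/4$ so that $\rho(\cdot,y)$ is smooth on $\{0<\rho(\cdot,y)\le R\}$ for all $y$. For $y\in K$, put $D=\{\rho(\cdot,y)<R\}$ and $c_\tau=e^{-\tau(\phi(y)+\epsilon/2)}$. By (11), on $D$ we have

$$v+c_\tau\ge0,\qquad\tau^2(v+c_\tau)-\Delta(v+c_\tau)\ge\chi_p.$$

For $y=p$, compare $v+c_\tau$ with the subsolution $\zeta/(2\tau^2)$, where the cutoff $\zeta$ equals one near $p$ and is supported in $D\cap\{\chi_p=1\}$. This gives $\omega(p)\le0=\phi(p)$.

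Now suppose that $y\in K$ and $\omega(y)\le\phi(y)$, and let $\theta>1$. For small $r$ and large $\tau$, we have $v\ge a_\tau:=e^{-\tau(\phi(y)+\theta-1)}$ on $\{\rho(\cdot,y)\le r\}$. By the identity in (10), the function

$$a_\tau\big(e^{-\tau\theta\rho(\cdot,y)}-e^{-\tau\theta R}\big)$$

is a subsolution with zero source on $\{r<\rho(\cdot,y)<R\}$ for large $\tau$. It lies below $v+c_\tau$ on the boundary of this annulus, hence inside it. If $\theta-1+\theta R<\epsilon/2$, then $c_\tau$ is exponentially smaller than this lower bound. Letting $r\to0$ and $\theta\to1$, we obtain

$$\omega(z)\le\phi(y)+\rho(z,y)\quad\text{for }z\in D.$$

Iterating along shortest paths to $p$, starting at $p$, proves that $\omega\le\phi$ on $K$.

**Sign.** The third claim follows by applying the second to $-e^{\tau b}v$, with $(q,p,-b)$ in place of $(p,q,b)$. ∎

### D.2. Proof of Proposition 4(i) and (ii)

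Fix $x$, and let $p,q\in B$ lie outside its cut locus. Let $a>0$ and $a'\ge0$, with $a'=0$ unless $F$ is reversible. We claim that

$$\xi=(a+a')\alpha_p-a'\alpha_q\in\mathcal V. \tag{12}$$

Note that $\xi\ne0$, because $\alpha_p$ and $\alpha_q$ are unit covectors. With $\sigma=\rho(\cdot,q)-\rho(\cdot,p)$, define in coordinates

$$\ell=a(\phi(x)-\phi)+a'(\sigma-\sigma(x))+|\cdot-x|^2.$$

Then $\ell(x)=0$ and $d\ell(x)=\xi$. Fix a closed ball $N$ about $x$ on which $\ell$ is smooth and $d\ell\ne0$.

Apply Lemma 12, taking $b=\infty$ if $a'=0$, and otherwise choosing $b$ so that $\psi(x)=\phi(x)+\epsilon$. Put $\kappa=e^{-\tau(\phi(x)+2\epsilon)}$. Then $v(x)>\kappa$. On $\{v>\kappa\}$ we have $\phi<\phi(x)+3\epsilon$ and, if $a'>0$, also $\sigma>\sigma(x)-2\epsilon$. Hence

$$\ell\ge|\cdot-x|^2-3(a+a')\epsilon\quad\text{on }N\cap\{v>\kappa\}.$$

Choose a smooth nonincreasing function $G\ge0$ with $G(v(x))=0$ and $G>\max_N|\ell|$ on $(-\infty,\kappa]$. Let $z$ minimize $\ell+G(v)$ on $N$. The minimum is at most zero, so $v(z)>\kappa$ and $\ell(z)\le0$. Thus $|z-x|^2\le3(a+a')\epsilon$. For small $\epsilon$ the point $z$ is interior, and

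$$0\neq d\ell(z)=-G'(v(z))\,dv(z).$$

Therefore $d\ell(z)\in\mathcal V$, and letting $\epsilon\to0$ proves (12).

By (S5), the positive multiples of the covectors $\alpha_p$ form a nonempty open cone $\Gamma_x$. Taking $a'=0$ gives $\Gamma_x\subset\mathcal V$, which is (i).

In the reversible case, (12) and closedness show that $\mathcal V$ contains $\xi_1-\xi_2$ whenever $\xi_1,\xi_2\in\Gamma_x$ and $F^*(\xi_1)\ge F^*(\xi_2)$. Every covector at $x$ is a difference of two elements of the open cone $\Gamma_x$. So either it or its negative lies in $\mathcal V$, which is (ii). ∎

### D.3. Proof of Proposition 4(iii)

We use a fixed point argument, as is common in nonlinear control (Fabre et al., 1995). Fix $x$ and a nonzero $\xi\in T_x^*\mathcal M$, and choose a ball $B'\subset B$ whose closure avoids $x$. Let $D$ be a coordinate disk of small radius $r$ about $x$, and put $f(y)=1+\xi\cdot(y-x)$.

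Let $\mathcal A$ be the set of measurable symmetric tensor fields satisfying (6), with constants chosen so that it contains the auxiliary cometric. For $Q\in\mathcal A$, put $R_Q=(1-\operatorname{div}Q\,d)^{-1}$. The set $\mathcal A$ is compact and metrizable for G-convergence, that is, strong convergence of the operators $R_Q$ on $L^2$ (Spagnolo, 1968). By De Giorgi's estimate, $Q\mapsto R_Qh$ is then continuous into $C(\mathcal M)$ for bounded $h$. In dimension two, a solution of $w=\operatorname{div}(Q\,dw)$ that vanishes on an open set vanishes on the whole connected domain (Alessandrini, 2012).

**Linear approximation.** Fix $Q$, and suppose a measure $\nu$ on $\overline D$ annihilates $R_Qh$ for all $h\in C_c^\infty(B')$. Its potential $R_Q\nu$ vanishes on $B'$, hence on the connected set $\mathcal M\setminus\overline D$. Thus $\nu$ annihilates $R_Qk$ for all $k\in H^{-1}$ supported away from $\overline D$. Using a cutoff, it annihilates every solution of $w=\operatorname{div}(Q\,dw)$ defined near $\overline D$.

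By the Hahn–Banach theorem, such solutions are uniform limits on $\overline D$ of functions $R_Qh$ with $h\in C_c^\infty(B')$. Apply this to the solution with boundary values $f$ on a slightly larger disk, and use the boundary Hölder estimate. We obtain $h\in C_c^\infty(B')$ with $|R_Qh-f|<r^2$ on $\partial D$.

**Fixed point.** A finite partition of unity on $\mathcal A$ now gives a finite-dimensional compact convex set $K\subset C_c^\infty(B')$ and a continuous map $k:\mathcal A\to K$ such that

$$|R_Qk(Q)-f|<r^2\quad\text{on }\partial D,\text{ for all }Q\in\mathcal A.$$

Let $A_\delta$ be a continuous modification of $A$ on covectors of length at most $\delta$, obtained by interpolating with the auxiliary cometric. By Brouwer's theorem, the continuous map $h\mapsto k(A_\delta(dv_{1,h}))$ has a fixed point $h\in K$.

Write $v=v_{1,h}$ and $Q=A_\delta(dv)$. Since $|Q\,dv-J(dv)|\le C\delta$, we have $\|v-R_Qh\|_{H^1}\le C\delta$. Both functions are bounded in a Hölder norm uniformly in $\delta$. For small $\delta$, it follows that $|v-f|\le2r^2$ on $\partial D$.

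**Gradients.** For a large constant $C$ independent of $r$, and for small $r$, the functions $f\pm(2r^2+C(r^2-|y-x|^2))$ are a supersolution and a subsolution on $D$. Hence $|v-f|\le C'r^2$ on $D$, with $C'=C+2$. The function $v-f+3C'|y-x|^2$ therefore has an interior minimum, at which $v>0$ and $|dv-\xi|\le6C'r$. Letting $r\to0$ gives $\xi\in\mathcal V$. ∎

## Appendix E. Proofs of the Main Results

### E.1. Proof of Theorem 1

**One map for all profiles.** Let $\lambda>0$ and $h\in C_c^\infty(B)$, and approximate $h$ in $L^2$ by admissible sources. By (S1), along a subsequence the profiles and their differentials converge almost everywhere. Since $\Psi_\pm$ preserve measure, Propositions 2 and 3 give

$$v_2\circ\Psi_\pm=v_1,\qquad F_2^*(dv_2)\circ\Psi_\pm=F_1^*(dv_1)\qquad\text{on }\{\pm v_1>0\}. \tag{13}$$

This holds first almost everywhere, and then everywhere by continuity. Set $\Psi=\Psi_+$.

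**Smoothness.** Apply Lemma 12 on both manifolds, with $b=\infty$ and the same $\chi_p$. Together with (13), this yields

$$\rho_2(\Psi x,p)=\rho_1(x,p)\qquad\text{for }x\in\mathcal M_1,\ p\in B.$$

Fix $x$. By (S5), we can choose points $p_j\in B$ outside the cut loci of $x$ and $\Psi x$ such that the functions $\rho_2(\cdot,p_j)$ are coordinates near $\Psi x$. In these coordinates, $\Psi$ has the smooth components $\rho_1(\cdot,p_j)$. The same argument applies to $\Psi^{-1}$, so $\Psi$ is a diffeomorphism.

**The window.** If $x\in U$, then Lemmas 8 and 12 give $\rho_1(x,p)=\rho_2(x,p)$ for $p\in B$. Thus $\rho_2(\Psi x,\cdot)=\rho_2(x,\cdot)$ on $B$. At a point outside both cut loci, the value and differential of this function determine the length and final velocity of the shortest path, hence its starting point. Therefore $\Psi x=x$.

**The metric.** Put $\widetilde F=\Psi^*F_2$, and let $\mathcal V$ be the visible set of $\mathcal M_1$. By (13), homogeneity and continuity,

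$$\widetilde F^*=F_1^*\quad\text{on }\mathcal V.$$

By Proposition 4(i), the dual norms agree on an open cone in each cotangent space. Their Legendre maps then agree there, so $\widetilde F=F_1$ on its image, which is an open cone of tangent vectors.

Case (b) follows from Proposition 4(iii). Case (c) follows by analytic continuation, since each $T_x\mathcal M_1\setminus\{0\}$ is connected.

**The reversible case.** We first show that $\Psi_-=\Psi_+$. Let $O\subset\mathcal M_1$ be a connected open set, and let $x\in O$. Choose $p,q$ with $\alpha_p\ne\alpha_q$, and choose $b$ so that $\psi(x)=\phi(x)$. Then $\psi-\phi$ changes sign in $O$, so by Lemma 12 some profile $v_1$ changes sign there. This persists under small $L^2$ perturbations of the source, so we may take the pair $(\lambda,h)$ to be admissible.

The closures of $\{v_1>0\}$ and $\{v_1<0\}$ then cover $O$, so they meet in $O$. At a common point, Proposition 3 and continuity give $\Psi_+=\Psi_{\lambda,h}=\Psi_-$. As $O$ was arbitrary, $\Psi_+=\Psi_-$ on a dense set, hence everywhere.

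Since $F_1$ is reversible, $v_{\lambda,-h}=-v_{\lambda,h}$ on $\mathcal M_1$. The negative half of (13) therefore gives $\widetilde F^*=F_1^*$ on $-\mathcal V$. Proposition 4(ii) completes the proof of case (a). ∎

### E.2. Proof of Proposition 5

Suppose that metrics $F_n\in\mathcal C$ converge to $F$. Let $J_n,J$ be their Legendre maps, $f_n$ the graph solution for $F_n$, and $u_F$ the solution of (2) for $F$ with source $H_*$. The function $u_F$ is continuous, and $\partial_tu_F$ and $\Delta u_F$ are square integrable on bounded time intervals (Brezis, 1973).

Given $T,\delta>0$, mollification provides a smooth function $\varphi$ and a smooth vector field $X$, both polynomial in time, such that on $\mathcal M\times[0,T]$,

$$\sup|\varphi-u_F|+\|J(d\varphi)-X\|_{L^2}+\|\partial_t\varphi-\operatorname{div}X-H_*\|_{L^2}<\delta.$$

On the point cloud, $\varphi$ solves the graph equation with the additional source $e_n+G_n^*Y_n$, where

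$$e_n=\partial_t\varphi+G_n^*X-H_*,\qquad Y_n=J_n(G_n\varphi)-X.$$

By consistency, the empirical space-time norms of $e_n$ and $Y_n$ are at most $2\delta$ for large $n$. The energy estimate (S1) uses only strong monotonicity, so it holds on the graph with uniform constants. As $\delta$ is arbitrary, $\sup_{t\le T}\|f_n-u_F\|_n\to0$. Since $\|f_n(t)\|_n$, $|u_F(t)|$ and $|u(t)|$ are all at most $t$, it follows that

$$\mathcal R_n(F_n)\to\mathcal R(F):=\int_0^\infty e^{-t}\|\mathbf 1_U(u_F-u)\|^2\,dt.$$

Now let $F_n$ be minimizers converging to $F$ along a subsequence. Then

$$\mathcal R(F)=\lim\mathcal R_n(F_n)\le\lim\mathcal R_n(F_0)=0.$$

Hence $u_F=u$ on $U\times(0,\infty)$, and Theorem 1 applies. ∎
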